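# Unchanged Density-Dependent Interactions Identify Absolute Fold Changes from High-Dimensional Compositional Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relative abundances do not by themselves reveal whether a community has grown or shrunk between two conditions. The usual remedy is to assume that most taxa are unchanged. We show that the premise of differential network analysis, that most *interactions* are unchanged, can take its place. The log-abundances of $p$ taxa follow pairwise Markov random fields with unknown potentials on a possibly complete graph. We assume a bounded interaction operator norm and, with high probability, a bounded load and nondegenerate conditional laws for most taxa. An index $\Gamma$ measures how strongly the unchanged interactions depend on absolute abundance. We prove that compositions determine the absolute log-abundances in both conditions, up to one common unit, with error $O\{(\log p/\Gamma)^{1/2}\}$. If the unchanged interactions depend only on ratios, as in the logistic normal and Dirichlet models, fold changes are not identifiable. For a class of dense Lotka–Volterra communities, $\Gamma$ has order $p$ whenever the fraction of changed edges stays below one half by a fixed margin, and one half is sharp. In that class, a likelihood estimator based on $n$ samples per condition recovers the loads with squared error $O\{(1/p+p/n)\log p\}$.

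*Key words and phrases:* Absolute abundance, Compositional data analysis, Differential network analysis, Identifiability, Markov random field

## 1. Introduction

Sequencing experiments report the proportions of the taxa in a sample and lose their total amount, the microbial load. This is the closure effect (Aitchison, 1982). It matters in practice, because load differs between subjects and between disease states (Vandeputte et al., 2017).

Two kinds of comparison are made from such data. Differential abundance analysis asks which taxa change in absolute amount, and usually restores the missing scale by assuming that most do not. Differential network analysis asks which interactions change. For the latter, Ma et al. (2026) showed that a sparse difference between two dense basis precision matrices can be recovered up to an error of order $p^{-1/2}$. Their spectral condition forces the mean log-abundance to have variance $O(1/p)$ within each condition. Their target is unaffected by a change of load between conditions, and so says nothing about it.

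In a densely connected community, a perturbation can reach every taxon while altering few interactions. The assumption of unchanged taxa then fails, although the assumption of unchanged edges holds. We ask whether the unchanged edges can supply the missing scale.

They can, if they are density dependent. Mass-action competition, for example, becomes stronger when both competitors become more abundant. The apparent strength of an unchanged interaction therefore records the load, like an internal standard. The difficulty is that the load may vary with the composition, so a competing model can rescale each sample differently. The network may also be dense and strongly coupled. Our contributions are as follows.

1. **Identifiability of absolute abundances.** For nonparametric pairwise models satisfying the boundedness and nondegeneracy conditions of Section 3, compositions determine absolute log-abundances up to a unit shared by both conditions. The error is $O\{(\log p/\Gamma)^{1/2}\}$. Every taxon may be differentially abundant. Neither network need be sparse or weakly coupled, and the load need not concentrate. If the unchanged edges depend only on ratios, identification fails.

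2. **Identifiability and estimation of the differential network.** Under an additional local sensitivity condition, individual differential edges are identified at the same rate. For model classes of finite metric entropy, we bound the errors of a likelihood estimator of the loads, the fold changes, and the differential network among nondegenerate taxa.

3. **A sharp threshold.** For a class of dense Lotka–Volterra communities, fold changes are identified up to $O\{(\log p/p)^{1/2}\}$ if a fixed majority of edges is unchanged. They are not identifiable if half of the edges may change.

### 1.1 Related Work

The closest work is Ma et al. (2026), which builds on direct estimation of differential networks (Zhao et al., 2014; He and Deng, 2019) and on approximate identifiability of sparse basis matrices (Cao et al., 2019; Zhang et al., 2025). These papers concern second moments, which carry no information on fold changes. Liu et al. (2017) learn changes in general Markov networks from fully observed data, and Yu et al. (2021) place pairwise models directly on the simplex.

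A second line of research concerns scale. Nixon et al. (2022) formalize the failure of identification without assumptions on the load, and Clausen and Willis (2024) identify log fold changes up to a common constant. Brill et al. (2022) and Zhou et al. (2022) fix that constant through unchanged taxa. Within one population, Kotlarski (1967) recovers independent components from their ratios up to a unit. Remien et al. (2021) study deterministic Lotka–Volterra trajectories. To our knowledge, no earlier result identifies absolute fold changes from the sparsity of a differential network.

Our main tool is an affinity inequality for pairwise models. Chatterjee (2007) estimated one Ising parameter under an operator norm bound. Dagan et al. (2021) obtained Frobenius bounds in terms of metric entropy under bounded row $\ell_1$ norms, which excludes the dense networks of Section 4. We use the Hubbard–Stratonovich decomposition in the form of Bauerschmidt and Bodineau (2019). The passage from affinities to likelihood estimators follows Barron and Cover (1991).

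### 1.2 Organization of the Article

Section 2 introduces the model and the estimator. Section 3 states the guarantees, and Section 4 applies them to Lotka–Volterra communities. Section 5 discusses limitations. The proofs are in the supplementary material that follows it.

## 2. Calibration by Unchanged Interactions

**Notations:** Let $p\ge2$, let $\mathbf 1$ be the $p$-vector of ones, and write $\bar t=\mathbf 1^Tt/p$. The vector $t^{j\to x}$ is $t$ with its $j$th entry replaced by $x$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. Fix $A\ge1$ and put $I_r=[-rA,rA]$. For a bivariate function $\psi$ and an interval $I$, define

$$\psi^u(x,y)=\psi(x+u,y+u),\qquad \|\psi\|_I^2=\inf_{\alpha,\beta}E\{\psi(x,y)-\alpha(x)-\beta(y)\}^2,$$

where $x,y$ are independent and uniform on $I$. This seminorm measures the interaction component of $\psi$.

### 2.1 Density Dependence and the Differential Network

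In condition $a\in\{X,Y\}$, let $T_a$ be the vector of absolute log-abundances. Observing the composition is equivalent to observing $Z_a=T_a-\bar T_a\mathbf 1$. We call $\bar T_a$ the *load*. It differs from the log total abundance by a known function of $Z_a$. The vector of absolute log fold changes is

$$\phi=ET_Y-ET_X.$$

Each $T_a$ has a *pairwise density* $f=e^U$, where

$$U(t)=\sum_j\psi_j(t_j)+\sum_{j<k}\psi_{jk}(t_j,t_k)$$

and the potentials are unknown $C^2$ functions. The interaction matrix $K(t)$ has zero diagonal and off-diagonal entries $K_{jk}(t_j,t_k)=\partial_j\partial_kU(t)$. Taxa $j$ and $k$ are conditionally independent exactly when $K_{jk}\equiv0$.

An edge $(j,k)$ is *unchanged* if $K_{X,jk}\equiv K_{Y,jk}$. The differential network consists of the functions $\Delta_{jk}=\psi_{X,jk}-\psi_{Y,jk}$, modulo additive terms. In the Gaussian case, $\Delta_{jk}(x,y)=(\Omega_Y-\Omega_X)_{jk}\,xy$, where $\Omega_a$ is the basis precision matrix. No relation is imposed between the node potentials of the two conditions.

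Call an edge *scale-free* if $K_{jk}^u=K_{jk}$ for every $u$. Equivalently, $\psi_{jk}$ is a function of the log-ratio $t_j-t_k$, up to additive terms.

**Proposition 1.** *Suppose every unchanged edge of $(f_X,f_Y)$ is scale-free. For each $u\in\mathbb R$, the pair $(f_X,f_Y(\cdot-u\mathbf 1))$ has the same compositional laws, has no additional changed edge, and has fold changes $\phi+u\mathbf 1$.*

Indeed, adding $u\mathbf 1$ to $T_Y$ preserves $Z_Y$ and replaces $K_{Y,jk}$ by $K_{Y,jk}^{-u}$. The proposition covers the Gaussian basis of the logistic normal model, where $K$ is constant. It also covers the independent gamma basis of the Dirichlet model, where $K=0$.

To measure the departure from this situation, let $s$ bound the number of changed edges. Let $m$ bound the number of degenerate taxa in a sample, as specified in Section 3. The *density-dependence index* is

$$\Gamma=\inf_{\mathcal E,\,\mathcal V,\,u\ne v}\ \frac1{(u-v)^2}\sum_{\substack{j<k:\ (j,k)\notin\mathcal E\\ j,k\notin\mathcal V}}\|\psi_{X,jk}^u-\psi_{X,jk}^v\|_{I_1}^2. \tag{2.1}$$

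The infimum is over sets $\mathcal E$ of at most $2s$ edges, sets $\mathcal V$ of at most $2m$ taxa, and $u,v\in I_2$. Many weak edges can make $\Gamma$ large.

### 2.2 Likelihood Estimation with Unknown Loads

Suppose we observe independent $Z_1,\dots,Z_n$, with $n_a$ samples from condition $a$. Write $a(i)$ for the condition of sample $i$, and $n_{\min}=\min(n_X,n_Y)$. Given a class $\mathcal F$ of pairwise densities, let $(\hat f_X,\hat f_Y,\hat\ell)$ maximize, to within 1,

$$\sum_{i=1}^n\log f_{a(i)}(Z_i+\ell_i\mathbf 1). \tag{2.2}$$

The maximum is over $\ell\in I_1^n$ and over $f_X,f_Y\in\mathcal F$ with at most $s$ changed edges. This last constraint ties the two scales together.

The estimated log-abundances are $\hat T_i=Z_i+\hat\ell_i\mathbf 1$. The difference of their group means is $\hat\phi$, and the fitted potentials give $\hat\Delta$.

## 3. Theoretical Properties

Fix $B,R\ge1$. For a density $f=e^U$, call taxon $j$ *active* at $t$ if

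$$t_j\in I_3\quad\text{and}\quad\sup_{x\in I_3}|U(t^{j\to x})-U(t)|\le B.$$

An active taxon is not pinned to one value by the others. Let $\mathcal A_f(t)$ be the set of active taxa. Call $t$ *regular* if $|\bar t|\le A$ and at most $m$ taxa are inactive.

**Assumption 1.** Each density satisfies $\|K(t)\|_2\le R$ for $t\in I_6^p$.

**Assumption 2.** In each condition, $T$ is regular with probability at least $1-\varepsilon$. Moreover, $E\bar T^2\le A^2$ and $E|\mathbf 1^T\nabla U(T)|\le p^R$.

**Assumption 3.** At most $s$ edges are changed.

For a Gaussian density, Assumption 1 follows from $\lambda_{\max}(\Omega)\le R$. We do not require $R$ to be small, and we assume neither log-concavity nor mixing. The quantities $s,m,\varepsilon$ may depend on $p$. In this section, $C$ and $c_0$ are positive constants depending only on $A,B,R$.

For pairwise densities $f,\tilde f$, define

$$\mathcal D(t,d)=\sum_{j<k:\ j,k\in\mathcal A_f(t)}\|\tilde\psi_{jk}^d-\psi_{jk}\|_{I_3}^2.$$

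**Lemma 1.** *If $f$ and $\tilde f$ satisfy Assumption 1, then for every $d\in I_2$,*

$$\int\{f(t)\tilde f(t+d\mathbf 1)\}^{1/2}\exp\{c_0\mathcal D(t,d)\}\,dt\le1.$$

Thus two pairwise models can overlap only where their active interactions nearly agree. The node potentials of $\tilde f$ are unrestricted and cannot compensate for a mismatch.

**Theorem 1.** *Let $(f_X,f_Y)$ and $(\tilde f_X,\tilde f_Y)$ satisfy Assumptions 1–3 and have the same compositional law in each condition. Let $\Gamma>0$ be the index of the first pair. There is a single $u_0\in I_2$ such that, for both $a=X$ and $a=Y$, the vectors $T_a\sim f_a$ and $\tilde T_a\sim\tilde f_a$ can be coupled with*

$$\tilde T_a=T_a+D_a\mathbf 1,\qquad P\left\{|D_a-u_0|>C\sqrt{\frac{\log p}{\Gamma}}\right\}\le2\varepsilon+p^{-2}.$$

*Consequently,*

$$\max_j|\tilde\phi_j-\phi_j|\le C\left(\sqrt{\frac{\log p}{\Gamma}}+\sqrt\varepsilon\right).$$

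The number $u_0$ is a unit of measurement, which compositions cannot reveal. When $\Gamma/\log p\to\infty$ and $\varepsilon\to0$, it is asymptotically the only ambiguity.

To identify single edges, we exclude taxa that react violently to tiny changes of load. Call $j$ *steady* at $t$ if it is active and

$$|\partial_j(\mathbf 1^T\nabla U)(t^{j\to x}+\ell\mathbf 1)|\le B\quad\text{for all }x\in I_5,\ |\ell|\le1.$$

In the Gaussian case, this bounds the signed row sum $(\Omega\mathbf 1)_j$.

**Theorem 2.** *In the setting of Theorem 1, suppose $\varepsilon\le p^{-2}$. If each of $j$ and $k$ is steady with probability at least $9/10$ under each of the four densities, then*

$$\|\tilde\Delta_{jk}-\Delta_{jk}^{-u_0}\|_{I_1}\le C\sqrt{\log p/\Gamma}.$$

*The same bound holds for $\|\tilde\psi_{a,jk}-\psi_{a,jk}^{-u_0}\|_{I_1}$ in each condition.*

For $\Gamma\asymp p$, this is the entrywise rate of Ma et al. (2026, Proposition 2), up to a logarithmic factor. Here it applies to nonlinear interactions, and the total size of the change need not be bounded.

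Estimation requires a bound on the size of the model.

**Assumption 4.** The class $\mathcal F$ contains $f_X,f_Y$, and its members satisfy Assumption 1. There is a compact interval $I_*\supset I_3$ with $P(T_a\in I_*^p)\ge1-\varepsilon$ in both conditions. On the cube $(I_*+I_2)^p$, every $f\in\mathcal F$ satisfies $|\mathbf 1^T\nabla\log f|\le L$, where $L\ge3$. In the supremum norm on that cube, $\{\log f:f\in\mathcal F\}$ contains a 1-net of size at most $e^H$.

Write $d_i=\hat\ell_i-\bar T_i$, and let $\hat u$ be the mean of $d_i$ in condition $X$. The error in the loads, up to one common unit, is

$$\mathcal L=\sum_a\frac1{n_a}\sum_{a(i)=a}(d_i-\hat u)^2=\frac1{n_Xn_Y}\sum_{a(i)=X}\sum_{a(i')=Y}(d_i-d_{i'})^2. \tag{3.1}$$

Let $\hat\phi^{\rm or}$ be the difference of group means of the unobserved $T_i$. Let $\mathcal C$ be the set of taxa that are active in at least three quarters of the samples of each condition.

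**Theorem 3.** *Suppose Assumptions 1–4 hold and $\Gamma>0$. Put $\eta=(H+n\log L)/n_{\min}$. With probability at least $1-2n\varepsilon-e^{-n}$, we have $|\mathcal C|\ge p-8m$ and*

$$\max_j(\hat\phi_j-\hat\phi_j^{\rm or})^2\le\mathcal L\le\frac{C\eta}{\Gamma},\qquad \frac1p\sum_{j<k:\ j,k\in\mathcal C}\|\hat\Delta_{jk}-\Delta_{jk}^{-\hat u}\|_{I_1}^2\le\frac{C\eta}{\Gamma}.$$

The term $H$ is the cost of learning the model. The term $n\log L$ is the cost of closure, which adds one unknown number per sample.

## 4. Application to Lotka–Volterra Communities

Let $w_j=e^{t_j}$ and consider

$$f(t)\propto\exp\left(\alpha^Tt+b^Tw-\tfrac12w^T\Theta w\right). \tag{4.1}$$

On the log scale, this is the stationary law of symmetric Lotka–Volterra dynamics with immigration and demographic noise (see Biroli et al., 2018). Let $\mathcal F_{\rm LV}$ consist of these densities with $\Theta=(\theta_{jk})$ symmetric and

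$$R_0^{-1}\le\alpha_j\le R_0,\quad |b_j|\le R_0,\quad\|\Theta\|_2\le R_0,\quad w^T\Theta w\ge R_0^{-1}w^Tw\ \text{ for }w\ge0.$$

The matrix $\Theta$ need not be positive definite, so alternative stable states are allowed.

**Corollary 1.** *Fix $R_0\ge1$ and $\gamma\in(0,1/2)$. Let $f_X,f_Y\in\mathcal F_{\rm LV}$, with $|\theta_{X,jk}|\ge(R_0\sqrt p)^{-1}$ for all $j\ne k$. Suppose at most $s=(1/2-\gamma)\binom p2$ edges change. The following hold with constants depending only on $R_0,\gamma$.*

*(a) Assumptions 1–4 hold with $\mathcal F=\mathcal F_{\rm LV}$, $\varepsilon=e^{-p}$ and $m=\gamma p/4$, and $\Gamma\ge cp$. Hence fold changes are identified to within $C(\log p/p)^{1/2}$ among all pairs satisfying Assumptions 1–3.*

*(b) If $n_X=n_Y$, then with probability at least $1-2ne^{-p}-e^{-n}$,*

$$\mathcal L\le C\left(\frac1p+\frac pn\right)\log p.$$

*(c) Every estimator of the loads has $E\mathcal L\ge c/p$, even if it knows $f_X$ and $f_Y$.*

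*Moreover, one half is sharp. If $R_0$ is large enough and $s=\lceil\binom p2/2\rceil$, two pairs satisfying the other hypotheses have identical compositional laws and fold changes differing by $\mathbf 1$.*

Both graphs may be complete here. All growth, immigration and self-limitation parameters may change, and so may 49% of the edges.

## 5. Discussion

Differential sparsity was introduced to make changes in dense networks estimable. With enough density dependence, it also determines the change in absolute abundance. The two classical models for compositional data cannot show this effect, because all their interactions are scale-free.

The results have several limits.

- The pairwise structure is an identifying assumption, and sequencing noise is not modeled.
- The theorems give nothing for Gaussian bases, where $\Gamma=0$. The range $0<\Gamma=O(\log p)$ is open.
- Corollary 1(c) shows that the $1/p$ term is necessary for individual loads. We have not shown that it is necessary for $\phi$, or that the $p/n$ term is optimal.
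- The constants grow rapidly with $A,B,R$, and we give no efficient algorithm or numerical study for (2.2).

## Supplementary Material

### S1. Two deterministic bounds

Under Assumption 1, for $u,v\in I_2$,

$$\sum_{j<k}\|\psi_{jk}^u-\psi_{jk}^v\|_{I_1}^2\le8A^2R^2p(u-v)^2. \tag{S1}$$

To see this, let $I=I_1+z$ with $z\in I_2$. Up to a function of $x$, the derivative $\partial_1\psi_{jk}(x,y)$ is the integral of $K_{jk}(x,\cdot)$ over a subinterval of $I$. Hence $\|\partial_1\psi_{jk}\|_I^2\le4A^2EK_{jk}(\tau_j,\tau_k)^2$ for $\tau$ uniform on $I^p$, and likewise for $\partial_2\psi_{jk}$. Since $\|K(\tau)\|_F^2\le R^2p$,

$$\sum_{j<k}\|(\partial_1+\partial_2)\psi_{jk}\|_I^2\le8A^2R^2p.$$

Integrating in $z$ and applying Minkowski's inequality proves (S1). In particular, $\Gamma\le Cp$.

For $d\in I_2$, the inclusion $I_1-d\subset I_3$ gives

$$\|\tilde\psi-\psi^{-d}\|_{I_1}\le3\|\tilde\psi^d-\psi\|_{I_3}. \tag{S2}$$

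Now let two pairs of densities each have at most $s$ changed edges, and write $\mathcal D_a$ for the discrepancy between $f_a$ and $\tilde f_a$. Let $t$ be regular for $f_X$, let $t'$ be regular for $f_Y$, and let $d,d'\in I_2$.

Delete the edges changed in either pair and the taxa inactive at $t$ or $t'$. This removes at most $2s$ edges and $2m$ taxa. On every remaining edge, $\psi_X=\psi_Y$ and $\tilde\psi_X=\tilde\psi_Y$ up to additive terms. By (S2),

$$\|\psi_X^{-d}-\psi_X^{-d'}\|_{I_1}\le3\|\tilde\psi_X^d-\psi_X\|_{I_3}+3\|\tilde\psi_Y^{d'}-\psi_Y\|_{I_3}.$$

Squaring, summing and using (2.1) gives

$$\Gamma(d-d')^2\le18\{\mathcal D_X(t,d)+\mathcal D_Y(t',d')\}. \tag{S3}$$

### S2. An inequality on the hypercube

We use the moment generating function form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, proof of Theorem 1.1). Let $z$ have independent centered entries bounded by 2, and let $J$ be symmetric with zero diagonal. For absolute constants $C_1,c_1>0$,

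$$\log Ee^{\lambda z^TJz/2}\le C_1\lambda^2\|J\|_F^2\quad\text{whenever }0<\lambda\le c_1/\|J\|_2. \tag{S4}$$

**Lemma S1.** *Let $\pi$ be a product measure on $\{-1,1\}^N$ with $|E_\pi\sigma_j|\le1-\beta$ for all $j$, where $\beta>0$. Let $S(\sigma)=s_0+h^T\sigma+\sigma^TJ\sigma/2$, where $J$ is symmetric with zero diagonal and $\|J\|_2\le r$. For a constant $c>0$ depending only on $\beta,r$,*

$$G:=\log E_\pi e^S-2\log E_\pi e^{S/2}\ge c\|J\|_F^2.$$

*Proof.* Let $\rho\propto\pi e^{S/2}$ have mean $\mu$, and let $\nu$ be the product measure with mean $\mu$. Put

$$k_1={\rm KL}(\rho\|\nu),\qquad k_2={\rm KL}(\nu\|\pi),\qquad Q=\tfrac12(\sigma-\mu)^TJ(\sigma-\mu).$$

Every law $\rho'$ with mean $\mu$ satisfies ${\rm KL}(\rho'\|\pi)={\rm KL}(\rho'\|\nu)+k_2$. The Gibbs variational principle gives

$$\log E_\pi e^S\ge E_{\rho'}S-{\rm KL}(\rho'\|\pi),\qquad 2\log E_\pi e^{S/2}=E_\rho S-2(k_1+k_2).$$

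Since $S-Q$ is affine,

$$G\ge E_{\rho'}Q-{\rm KL}(\rho'\|\nu)-E_\rho Q+2k_1+k_2. \tag{S5}$$

Taking $\rho'=\rho$ shows that $G\ge k_1+k_2$. The variational principle and (S4) also give

$$E_\rho Q\le k_1/\lambda+C_1\lambda\|J\|_F^2,\qquad0<\lambda\le c_1/r. \tag{S6}$$

We now construct a second $\rho'$. Let $M=\{j:|\mu_j|\le1-\beta/2\}$. Pinsker's inequality gives $|M^c|\le8k_2/\beta^2$. Each row of $J$ has Euclidean norm at most $r$, so

$$\|J_{MM}\|_F^2\ge\|J\|_F^2-16r^2k_2/\beta^2.$$

By averaging over random partitions, choose $M=M_1\sqcup M_2$ with $\|J_{M_1M_2}\|_F^2\ge\|J_{MM}\|_F^2/4$.

Draw the coordinates outside $M_1$ from $\nu$. For $j\in M_1$, set

$$x_j=\sum_{k\notin M_1}J_{jk}(\sigma_k-\mu_k),\qquad\zeta_j=\tanh x_j-E\tanh x_j.$$

Then draw the $\sigma_j$, $j\in M_1$, conditionally independently with means $\mu_j+\tau\zeta_j$, where $\tau=\beta/(4+r\beta)$. These means lie in $[-1,1]$, and the resulting law $\rho'$ has mean $\mu$.

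Put $V=\sum_{j\in M_1}E(x_j\tanh x_j)$, so that $E\zeta^T\zeta\le V$. Direct expansion gives the first bound below. The chain rule and the $\chi^2$ bound on relative entropy give the second:

$$E_{\rho'}Q=\tau V+\frac{\tau^2}2E\zeta^TJ_{M_1M_1}\zeta\ge\tau V-\frac{r\tau^2V}2,$$

$${\rm KL}(\rho'\|\nu)\le\sum_{j\in M_1}\frac{\tau^2E\zeta_j^2}{1-\mu_j^2}\le\frac{2\tau^2V}\beta.$$

Thus $E_{\rho'}Q-{\rm KL}(\rho'\|\nu)\ge\tau V/2$.

By independence, $Ex_j^4\le3(Ex_j^2)^2+4r^2Ex_j^2\le7r^2Ex_j^2$. Hence $E|x_j|^3\le3rEx_j^2$. Using $x\tanh x\ge x^2/(1+|x|)$ and the Cauchy–Schwarz inequality,

$$V\ge\frac{\sum_{j\in M_1}Ex_j^2}{1+3r}\ge\frac{\beta\|J_{MM}\|_F^2}{8(1+3r)}.$$

Combining these bounds with (S5) and (S6), for some $c_2=c_2(\beta,r)>0$,

$$G\ge(c_2-C_1\lambda)\|J\|_F^2-16c_2r^2k_2/\beta^2-k_1/\lambda.$$

Choose $\lambda=\min\{c_1/r,c_2/(2C_1)\}$ and use $k_1,k_2\le G$. ∎

### S3. Proof of Lemma 1

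Let $T\sim f$ and $S=\log\{\tilde f(T+d\mathbf 1)/f(T)\}$, so that $Ee^S=1$.

*Step 1: reduction to two values per taxon.* Let $\mathcal N=\{j:T_j\in I_3\}$. For $j\in\mathcal N$, draw independent uniform points $x_j\in I_3$. Write $t_j^-<t_j^+$ for the ordered values of $T_j,x_j$, and let $\sigma_j=\pm1$ indicate which is $T_j$. Let $\mathcal H_0$ record $\mathcal N$, $T_{\mathcal N^c}$ and all the $t_j^\pm$.

Given $\mathcal H_0$, the probability of $\sigma$ is proportional to $f$ at the corresponding point. It therefore has the form $\exp(h^T\sigma+\sigma^TJ\sigma/2)$ up to normalization, where

$$J_{jk}=\frac14\int_{t_j^-}^{t_j^+}\int_{t_k^-}^{t_k^+}K_{jk}(x,y)\,dy\,dx.$$

Let $\Lambda={\rm diag}(t_j^+-t_j^-)$. Let the $\tau_j$ be independent and uniform on $[t_j^-,t_j^+]$, with $\tau_j=0$ outside $\mathcal N$. Then $J=\Lambda\{E_\tau K(\tau)\}_{\mathcal N\mathcal N}\Lambda/4$, so $\|J\|_2\le r:=9A^2R$.

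The matrix $\tilde J$ built from $\tilde f(\cdot+d\mathbf 1)$ obeys the same bound. Given $\mathcal H_0$, the variable $S$ is quadratic in $\sigma$ with matrix $\tilde J-J$.

*Step 2: reduction to a product measure.* Let $M=J+2r\,{\rm Id}$, which is positive definite. Given $\mathcal H_0$ and $\sigma$, draw $\xi\sim N(h+M\sigma,M)$. Since $\sigma^T\sigma$ is constant, Bayes' formula gives

$$P(\sigma\mid\mathcal H_0,\xi)\propto\exp(\xi^T\sigma).$$

Put $B_1=B/2+2r+\sqrt{8r}$ and $\mathcal B=\{j\in\mathcal N:|\xi_j|\le B_1\}$. Let $\mathcal H$ record $\mathcal H_0$, $\xi$ and $\sigma_{\mathcal N\setminus\mathcal B}$. The variable $F=\|(\tilde J-J)_{\mathcal B\mathcal B}\|_F^2$ is $\mathcal H$-measurable.

Apply Lemma S1 given $\mathcal H$, with $\beta=1-\tanh B_1$ and norm bound $2r$. It yields

$$Ee^{S/2+cF/2}\le E\left[\{E(e^S\mid\mathcal H)\}^{1/2}\right]\le1. \tag{S7}$$

*Step 3: averaging the auxiliary variables.* For $j\in\mathcal A_f(T)$,

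$$|(h+J\sigma)_j|=\tfrac12|U(T^{j\to x_j})-U(T)|\le B/2.$$

Given $T$ and $x$, the variable $\xi_j$ has mean $(h+J\sigma)_j+2r\sigma_j$ and variance $2r$. Chebyshev's inequality gives $P(j\notin\mathcal B\mid T,x)\le1/4$. Any two active taxa therefore both lie in $\mathcal B$ with conditional probability at least $1/2$.

With $g=\tilde\psi_{jk}^d-\psi_{jk}$,

$$4|\tilde J_{jk}-J_{jk}|=|g(x_j,x_k)-g(x_j,T_k)-g(T_j,x_k)+g(T_j,T_k)|.$$

Given $T$, the last three terms are additive in $x_j,x_k$. The mean square of the right side is thus at least $\|g\|_{I_3}^2$. Each unordered pair occurs twice in $F$, so $E(F\mid T)\ge\mathcal D(T,d)/16$. Jensen's inequality given $T$ in (S7) proves the lemma with $c_0=c/32$. ∎

### S4. Proof of Theorem 1

We may assume $2\varepsilon+p^{-2}<1$, since otherwise both bounds are trivial for the coupling below. Fix a condition and drop its subscript. Equality of the compositional laws means that, almost everywhere,

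$$\bar f(t):=\int f(t+\ell\mathbf 1)\,d\ell=\int\tilde f(t+\ell\mathbf 1)\,d\ell<\infty.$$

Draw $T\sim f$, and then draw $D$ with density $d\mapsto\tilde f(T+d\mathbf 1)/\bar f(T)$. Since $\bar f$ is constant along $\mathbf 1$, the vector $\tilde T=T+D\mathbf 1$ has density $\tilde f$.

Let $q=f(T)/\bar f(T)$ and $\tilde q=\tilde f(\tilde T)/\bar f(T)$. A nonnegative integrable $C^1$ function on the line is bounded by the integral of its absolute derivative. Hence $q\le E\{|\mathbf 1^T\nabla U(T)|\mid Z\}$, and $Eq\le p^R$. Likewise $E\tilde q\le p^R$.

Integrating Lemma 1 over $d\in I_2$ gives

$$E\left[1_{\{D\in I_2\}}(q\tilde q)^{-1/2}e^{c_0\mathcal D(T,D)}\right]\le4A.$$

By the Cauchy–Schwarz inequality,

$$E\left[1_{\{D\in I_2\}}e^{c_0\mathcal D(T,D)/2}\right]\le(4Ap^R)^{1/2}.$$

Let $\mathcal G_a$ be the set of $(t,d)$ with $t$ regular for $f_a$, $d\in I_2$ and $\mathcal D_a(t,d)\le C\log p$. If $T_a$ and $\tilde T_a$ are both regular, then $D_a\in I_2$. For $C$ large enough, Markov's inequality therefore gives

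$$P\{(T_a,D_a)\in\mathcal G_a\}\ge1-2\varepsilon-p^{-2}>0.$$

By (S3), for a suitable $\delta=C(\log p/\Gamma)^{1/2}$, every $(t,d)\in\mathcal G_X$ and $(t',d')\in\mathcal G_Y$ satisfy $|d-d'|\le\delta/2$. Take $u_0$ to be the shift of any element of $\mathcal G_X$. All shifts in both sets lie within $\delta$ of $u_0$, which proves the first claim.

Finally, $\tilde\phi_j-\phi_j=ED_Y-ED_X$, and Assumption 2 gives $E(D_a-u_0)^2\le16A^2$. Thus

$$|ED_a-u_0|\le\delta+4A(2\varepsilon+p^{-2})^{1/2}.$$

The second claim follows because $\Gamma\le Cp$. ∎

### S5. Proof of Theorem 2

Fix a condition and keep the preceding notation. The seminorms in the statement are bounded by Assumption 1, and $\delta\ge cp^{-1/2}$. We may therefore assume that $\delta\le1/3$ and that $p$ is large.

Apply Theorem 1 also with the first pair in both roles. The resulting shift has a symmetric law. It lies within $\delta$ of a constant with probability at least $1-3p^{-2}>1/2$. By symmetry, that constant has absolute value at most $\delta$.

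Call $t$ *good* if the two line integrals defining $\bar f(t)$ are finite and equal, and

$$\int_{|\ell|\le2\delta}f(t+\ell\mathbf 1)\,d\ell\ge(1-\delta)\bar f(t),\qquad\int_{|\ell|\le2\delta}\tilde f(t+(u_0+\ell)\mathbf 1)\,d\ell\ge(1-\delta)\bar f(t).$$

By Markov's inequality, $T$ fails to be good with probability at most $6p^{-2}/\delta\le Cp^{-3/2}$.

Let $t^{xy}$ denote $t$ with $(t_j,t_k)$ replaced by $(x,y)$, and draw $x,y$ independently and uniformly from $I_3$. If $j,k$ are active at $t$, then $f(t)\le e^{2B+36A^2R}f(t^{xy})$. Exchanging $(t_j,t_k)$ and $(x,y)$ in the integral shows that

$$P(j,k\text{ are active at }T,\ T^{xy}\text{ is not good})\le C\delta^2.$$

With probability at least $1/2$, all of the following hold: $(T,D)\in\mathcal G_a$; $T$ is good; and $j,k$ are steady at $T$ for $f$ and at $\tilde T$ for $\tilde f$. Hence there is one such outcome $(t,d)$ for which $t^{xy}$ is good outside a fraction $C\delta^2$ of $I_3^2$.

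The difference $U(t^{xy}+\ell\mathbf 1)-U(t+\ell\mathbf 1)$ is a sum of two single-coordinate differences and one mixed difference of $\psi_{jk}^\ell$. By steadiness and Assumption 1, its derivative in $\ell$ is at most $12AB+24AR$ in absolute value for $|\ell|\le2\delta$. The same holds for $\tilde U(\cdot+u_0\mathbf 1)$, because $x+d,y+d\in I_5$ and $|u_0-d+\ell|\le1$.

Whenever $t^{xy}$ is good, it follows that both

$$U(t^{xy})-U(t)\quad\text{and}\quad\tilde U(t^{xy}+u_0\mathbf 1)-\tilde U(t+u_0\mathbf 1)$$

lie within $C\delta$ of $\log\{\bar f(t^{xy})/\bar f(t)\}$. Their difference equals $g(x,y)=\psi_{jk}(x,y)-\tilde\psi_{jk}^{u_0}(x,y)$, up to additive terms.

For independent uniform $x,x',y,y'\in I_3$, orthogonality gives

$$4\|g\|_{I_3}^2=E\{g(x,y)-g(x,y')-g(x',y)+g(x',y')\}^2.$$

The mixed difference is $O(\delta)$ when all four corners are good, and it is always $O(1)$ by Assumption 1. Thus $\|g\|_{I_3}\le C\delta$. Apply (S2) in each condition and subtract. ∎

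### S6. Proof of Theorem 3

Take a $1/L$-net of $I_2$ with at most $5AL$ points. Fix shifts $d_1^0,\dots,d_n^0$ in this net, and densities $f_X^0,f_Y^0$ in the net of Assumption 4. Let $\mathcal D_i^0$ be the discrepancy between $f_{a(i)}$ and $f_{a(i)}^0$ at $(T_i,d_i^0)$.

By Lemma 1 and independence, the exponential of the left side below has mean at most 1. Markov's inequality and a union bound show that, with probability at least $1-e^{-n}$, all such choices satisfy

$$\sum_i\left\{\frac12\log\frac{f_{a(i)}^0(T_i+d_i^0\mathbf 1)}{f_{a(i)}(T_i)}+c_0\mathcal D_i^0\right\}\le2H+n\log(5AL)+n. \tag{S8}$$

Outside a further event of probability at most $2n\varepsilon$, every $T_i$ is regular and lies in $I_*^p$. Then $|\mathcal C|\ge p-8m$, every $d_i$ lies in $I_2$, and the true densities and loads are feasible in (2.2).

Choose net points nearest to $\hat f_X,\hat f_Y$ and the $d_i$. On $I_*^p$,

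$$|\log\hat f_{a(i)}(t+d_i\mathbf 1)-\log f_{a(i)}^0(t+d_i^0\mathbf 1)|\le2. \tag{S9}$$

By approximate maximality, the logarithmic terms in (S8) sum to at least $-n-1/2$.

The pairwise interaction components of a function are orthogonal under the uniform law on $I_3^p$. Thus (S9) gives $\mathcal D_i^{1/2}\le(\mathcal D_i^0)^{1/2}+2$, where $\mathcal D_i$ is the discrepancy between $f_{a(i)}$ and $\hat f_{a(i)}$ at $(T_i,d_i)$. Consequently,

$$\sum_i\mathcal D_i\le C(H+n\log L).$$

Averaging (S3) over pairs of samples from different conditions gives $\mathcal L\le C\eta/\Gamma$. Also, $\hat\phi_j-\hat\phi_j^{\rm or}$ is the difference of the group means of $d_i$. Its square is at most $\mathcal L$ by (3.1).

Each pair of taxa in $\mathcal C$ is jointly active in at least half of the samples of condition $a$. By (S1) and (S2),

$$\sum_{j<k:\ j,k\in\mathcal C}\|\hat\psi_{a,jk}-\psi_{a,jk}^{-\hat u}\|_{I_1}^2\le\frac C{n_a}\sum_{a(i)=a}\{\mathcal D_i+p(d_i-\hat u)^2\}\le C\eta(1+p/\Gamma).$$

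Use $\Gamma\le Cp$ and subtract the two conditions. ∎

### S7. Proof of Corollary 1

*Parts (a) and (b).* Put $N(t)=\sum_j(|t_j|+e^{2t_j})$. The exponent in (4.1) is at most $Cp-2cN(t)$ everywhere, and at least $-Cp$ on $[0,1]^p$. Hence $Ee^{cN(T)}\le e^{Cp}$. For some $C_0\ge1$, uniformly over $\mathcal F_{\rm LV}$,

$$P\{N(T)>C_0p\}\le e^{-p},\qquad EN(T)^2\le C_0^2p^2. \tag{S10}$$

Take $A=3C_0/\gamma$, and suppose $N(t)\le C_0p$. Then $|\bar t|\le A$, and at most $\gamma p/8$ coordinates lie outside $I_3$. Since $\sum_j(\Theta w)_j^2\le R_0^2C_0p$, at most $\gamma p/8$ coordinates have $(\Theta w)_j^2>8R_0^2C_0/\gamma$. For each remaining $j$, the sum $\sum_{k\ne j}\theta_{jk}w_k$ is bounded by a constant. These taxa are therefore active for a suitable $B$.

We have $K_{jk}=-\theta_{jk}w_jw_k$, so $\|K\|_2\le2R_0e^{12A}$ on $I_6^p$. By (S10), $E\bar T^2\le A^2$ and $E|\mathbf 1^T\nabla U|\le Cp$. Thus Assumptions 1 and 2 hold for a suitable $R$.

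For Assumption 4, take $I_*=[-C_0p-3A,\ \tfrac12\log(C_0p)+3A]$. On the enlarged cube, all $|t_j|$ and $w_j$ are at most $p^C$. Hence we may take $L\le p^C$, and the exponent in (4.1) is $p^C$-Lipschitz in its $O(p^2)$ bounded parameters. By Jensen's inequality, the difference between two log normalizing constants lies between the means of the difference of exponents under the two densities. By (S10), the log normalizing constant is then also $p^C$-Lipschitz. Therefore $H\le Cp^2\log p$.

For $x$ uniform on $I_1$ and $u,v\in I_2$,

$$\|\psi_{X,jk}^u-\psi_{X,jk}^v\|_{I_1}=|\theta_{X,jk}|\,|e^{2u}-e^{2v}|\,{\rm Var}(e^x)\ge c|u-v|/\sqrt p.$$

At least $\binom p2-2s-2m(p-1)\ge\gamma\binom p2$ edges survive in (2.1). Thus $\Gamma\ge cp$, and Theorems 1 and 3 give (a) and (b).

*Part (c).* Let $V=\mathbf 1^T\nabla U(T)$ and $W_j=e^{T_j}$. Integration by parts along $\mathbf 1$ gives

$$E[\{\bar T-E(\bar T\mid Z)\}V]=-1,\qquad EV^2=E(2W^T\Theta W-b^TW)\le Cp.$$

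By the Cauchy–Schwarz inequality, $E\,{\rm Var}(\bar T\mid Z)\ge c/p$. The loads are conditionally independent given the observed compositions. Each squared difference in the double sum of (3.1) therefore has mean at least $2c/p$.

*Sharpness of one half.* Split the edges into two sets whose sizes differ by at most one. Let $\Xi_1,\Xi_2$ be symmetric matrices with independent random signs on the respective sets and zeros elsewhere. With positive probability, both have spectral norm at most $C\sqrt p$ for an absolute $C$ (Vershynin, 2018, Corollary 4.4.8). Fix such an outcome. Take $\alpha=\mathbf 1$, $b=0$ and

$$\Theta_X=C'\,{\rm Id}+p^{-1/2}(\Xi_1+\Xi_2),\qquad\Theta_Y=C'\,{\rm Id}+p^{-1/2}(\Xi_1+e^2\Xi_2),$$

where $C'$ is an absolute constant that makes all eigenvalues at least 1. These matrices agree on the first set of edges.

Replacing $T_Y$ by $T_Y+\mathbf 1$ preserves its composition and adds $\mathbf 1$ to $\phi$. It replaces $\Theta_Y$ by $e^{-2}\Theta_Y$, which agrees with $\Theta_X$ on the second set. For $R_0$ large enough, both pairs satisfy the stated hypotheses. ∎
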